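# A short proof of local superlinear convergence of the semi-smooth Newton method for the regularized implicit Cahn-Hilliard step

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one implicit time step of the Cahn-Hilliard variational inequality on a bounded Lipschitz domain, with a Moreau-Yosida regularization of the constraint. Bosch, Stoll and Benner showed that, for a fixed penalty parameter and time steps $\tau<4\gamma\varepsilon^3$, the semi-smooth Newton method converges locally superlinearly in $H^1\times H^1$. We give a short, self-contained proof of this result. A constant linear combination of the two equations makes the system strongly monotone, which is verified by checking two discriminants. This one inequality yields the solution, the Newton iterates and their stability.

## 1. Introduction

The Cahn-Hilliard equation [6] describes how a binary mixture separates into its phases. With the double obstacle potential [2], the order parameter is confined to $[-1,1]$ and the model becomes a variational inequality. Hintermüller, Hinze and Tber [8] penalize this constraint in a semi-implicit time discretization and apply a semi-smooth Newton method in function space. In [4], Bosch, Stoll and Benner treat the fully implicit scheme, in which the concave part of the potential enters the Newton operator. Their main analytical result [4, Lemma 8] is local superlinear convergence for $\tau<4\gamma\varepsilon^3$, where $\tau$ is the time step and $\gamma,\varepsilon$ are the interface parameters. Its proof passes through constrained minimization problems, their Lagrange multipliers and a separate stability estimate.

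We replace these steps by a single choice of test functions. If $u$ denotes the order parameter and $w$ the chemical potential, we test the two equations with
$$
w+\beta u\qquad\text{and}\qquad u-\eta w .
$$
For $\tau<4\gamma\varepsilon^3$ and suitable $\beta,\eta>0$, the resulting integrand is pointwise positive definite in $(u,w,\nabla u,\nabla w)$. No minimization problem, multiplier, mean value constraint or Poincaré inequality is then needed. Beyond basic Hilbert space and measure theory, we use only Banach's fixed point theorem and the Sobolev embedding.

Transforming the test functions to gain coercivity is known as T-coercivity [3]; see Barré and Ciarlet [1] for mixed problems. The combination $w+\beta u$ is implicit in the estimates of [4] and explicit in the work of Brunk and Fritz [5, Section 4.3]. Our addition is the term $-\eta w$, which gives coercivity on all of $H^1\times H^1$. For the Newton remainder we use, and prove in full, a version of the norm gap argument of Hintermüller, Ito and Kunisch [9] and Ulbrich [11]; see also Schiela [10].

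Section 2 states the time-discrete problem. In Section 3 we prove the coercivity estimate and solve the regularized problem. Section 4 contains the convergence theorem. Section 5 compares the argument with other proofs, and Section 6 concludes.

## 2. Time-discrete Cahn-Hilliard system

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $\gamma,\varepsilon,\tau>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set
$$
X:=H^1(\Omega)\times H^1(\Omega),\qquad \|(u,w)\|_X^2:=\|u\|_{H^1}^2+\|w\|_{H^1}^2 .
$$
The regularity of $\Omega$ enters only through the Sobolev embedding: there are $q\in(2,\infty)$ and $C_S>0$ such that
$$
\|v\|_{L^q}\le C_S\|v\|_{H^1}\qquad\forall v\in H^1(\Omega). \tag{1}
$$

Let the previous state $u^{\rm old}\in L^2(\Omega)$ be given. A backward Euler step asks for $(u,w)\in X$ with $|u|\le1$ and
$$
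\begin{aligned}
\tau(\nabla w,\nabla v)+(u-u^{\rm old},v)&=0&&\forall v\in H^1(\Omega),\\
\gamma\varepsilon(\nabla u,\nabla(v-u))-(\varepsilon^{-1}u+w,v-u)&\ge0&&\forall v\in H^1(\Omega),\ |v|\le1 .
\end{aligned}
$$

## 3. Moreau-Yosida regularized problem

Fix a penalty parameter $c>0$. For $s\in\mathbb R$ define
$$
f(s):=\frac{\max(0,s-1)+\min(0,s+1)}{c}-\frac s\varepsilon,
\qquad
g(s):=\begin{cases}\frac1c-\frac1\varepsilon,&|s|>1,\\[2pt]-\frac1\varepsilon,&|s|\le1.\end{cases}
$$
The function $f$ is continuous and piecewise affine, with $f'=g$ away from the kinks $\pm1$. Hence the values of $g$ and all difference quotients of $f$ lie in
$$
I:=\left[-\tfrac1\varepsilon,\ \tfrac1c-\tfrac1\varepsilon\right].
$$

The regularized problem [4, Eq. (17)] is $F_c(z)=0$, where $z=(u,w)$ and $F_c:X\to X^*$ is given by
$$
\langle F_c(z),(\varphi,\psi)\rangle:=\tau(\nabla w,\nabla\varphi)+(u-u^{\rm old},\varphi)+\gamma\varepsilon(\nabla u,\nabla\psi)+(f(u)-w,\psi).
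$$
For measurable $m:\Omega\to I$ we define the linear operator $A_m:X\to X^*$ by
$$
\langle A_mz,(\varphi,\psi)\rangle:=\tau(\nabla w,\nabla\varphi)+(u,\varphi)+\gamma\varepsilon(\nabla u,\nabla\psi)+(mu-w,\psi).
$$
These operators are bounded uniformly in $m$. For $z=(u,w)$ and $\tilde z=(\tilde u,\tilde w)$ we have
$$
F_c(z)-F_c(\tilde z)=A_m(z-\tilde z)\qquad\text{with}\quad m=\frac{f(u)-f(\tilde u)}{u-\tilde u}, \tag{2}
$$
where we put $m=g(u)$ at points with $u=\tilde u$.

**Lemma 1.** *Let $\tau<4\gamma\varepsilon^3$. There are a linear isomorphism $T:X\to X$ and a constant $\alpha>0$ such that*
$$
\langle A_mz,Tz\rangle\ge\alpha\|z\|_X^2 \tag{3}
$$
*for all $z\in X$ and all measurable $m:\Omega\to I$.*

*Proof.* For $\beta,\eta>0$ let $T(u,w):=(w+\beta u,\ u-\eta w)$. This is an isomorphism, since its coefficient matrix has determinant $-1-\beta\eta$. Inserting $Tz$, the terms $(u,w)$ and $-(w,u)$ cancel, and we get
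$$
\begin{aligned}
\langle A_mz,Tz\rangle={}&\int_\Omega \tau|\nabla w|^2+(\beta\tau-\eta\gamma\varepsilon)\,\nabla w\cdot\nabla u+\gamma\varepsilon|\nabla u|^2\,dx\\
&+\int_\Omega \eta w^2-\eta m\,wu+(\beta+m)u^2\,dx .
\end{aligned}
$$
Both integrands are positive definite quadratic forms provided that
$$
(\beta\tau-\eta\gamma\varepsilon)^2<4\tau\gamma\varepsilon
\qquad\text{and}\qquad
\eta s^2<4(\beta+s)\quad\forall s\in I. \tag{4}
$$
The assumption $\tau<4\gamma\varepsilon^3$ says precisely that we can choose
$$
\frac1\varepsilon<\beta<2\sqrt{\frac{\gamma\varepsilon}{\tau}} .
$$
Then $(\beta\tau)^2<4\tau\gamma\varepsilon$, and $\beta+s\ge\beta-1/\varepsilon>0$ on the bounded interval $I$. Hence (4) holds for some small $\eta>0$. As $I$ is compact, the eigenvalues of the two forms have a common lower bound $\alpha>0$, which gives (3). ∎

We recall Zarantonello's theorem [13]: *a Lipschitz continuous map $N:X\to X^*$ that satisfies $\langle N(z)-N(\tilde z),z-\tilde z\rangle\ge\alpha\|z-\tilde z\|_X^2$ for all $z,\tilde z$ and some $\alpha>0$ is bijective.* Indeed, identify $X^*$ with $X$ and let $L\ge\alpha$ be a Lipschitz constant. For each $y$, expanding the square shows that $z\mapsto z-\alpha L^{-2}(N(z)-y)$ is a contraction with constant $(1-\alpha^2/L^2)^{1/2}$. Its fixed point is the unique solution of $N(z)=y$.

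**Theorem 2.** *Let $\tau<4\gamma\varepsilon^3$. Then $F_c$ has exactly one zero $z_c=(u_c,w_c)\in X$. Moreover, for every measurable $m:\Omega\to I$, the operator $A_m$ is invertible with $\|A_m^{-1}\|\le\|T\|/\alpha$.*

*Proof.* By (2) and (3), Zarantonello's theorem applies to $T^*F_c$ and to $T^*A_m$. Since the adjoint $T^*$ is an isomorphism, $F_c$ and $A_m$ are bijective. The bound follows from (3), which gives $\alpha\|z\|_X^2\le\|A_mz\|_{X^*}\|T\|\,\|z\|_X$. ∎

## 4. Semi-smooth Newton method

The Newton operator $G_c(u,w)$ used in [4] is $A_{g(u)}$. With $z^{(k)}=(u^{(k)},w^{(k)})$, the method therefore reads
$$
z^{(k+1)}=z^{(k)}-A_{g(u^{(k)})}^{-1}F_c(z^{(k)}),\qquad k=0,1,\dots \tag{5}
$$

**Theorem 3.** *Let $c>0$ and $\tau<4\gamma\varepsilon^3$. The iteration (5) is well defined for every $z^{(0)}\in X$. There are $\rho>0$ and numbers $\kappa_k\in[0,\frac12]$ with $\kappa_k\to0$ such that $\|u^{(0)}-u_c\|\le\rho$ implies*
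$$
\|z^{(k+1)}-z_c\|_X\le\kappa_k\,\|z^{(k)}-z_c\|_X\qquad\forall k\ge0 .
$$
*In particular, $z^{(k)}\to z_c$ superlinearly in $H^1(\Omega)\times H^1(\Omega)$ whenever $\|z^{(0)}-z_c\|_X\le\rho$.*

*Proof.* The iterates exist by Theorem 2. Consider one step from $z=(u,w)$ to $z^+$. Put $e:=u-u_c$ and $r:=\|e\|$, and let $m$ be the coefficient in (2) for $\tilde z=z_c$. Since $F_c(z)=A_m(z-z_c)$, we obtain from (5) that $A_{g(u)}(z^+-z_c)=(A_{g(u)}-A_m)(z-z_c)$, that is,
$$
\langle A_{g(u)}(z^+-z_c),(\varphi,\psi)\rangle=\big((g(u)-m)\,e,\psi\big)\qquad\forall(\varphi,\psi)\in X. \tag{6}
$$

Let $\delta(x)>0$ be the distance from $u_c(x)$ to the set $\{-1,1\}\setminus\{u_c(x)\}$. If $0<|e(x)|<\delta(x)$, then $u(x)$ is not a kink of $f$ and no kink lies strictly between $u_c(x)$ and $u(x)$. Thus $m(x)=g(u(x))$. If $e(x)=0$, the same holds by definition. So $g(u)-m$ vanishes outside $E:=\{|e|\ge\delta\}$, and its modulus is at most $1/c$, the length of $I$.

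Since $E\subset\{\delta^2\le r\}\cup\{e^2>r\}$, Chebyshev's inequality gives
$$
|E|\le|\{\delta^2\le r\}|+r .
$$
With $\theta:=\frac12-\frac1q>0$, Hölder's inequality and (1) bound the right-hand side of (6) in modulus by $c^{-1}|E|^\theta\,r\,C_S\|\psi\|_{H^1}$. Theorem 2 now yields
$$
\|z^+-z_c\|_X\le\omega(r)\,r,
\qquad
\omega(r):=\frac{C_S\|T\|}{\alpha c}\Big(|\{\delta^2\le r\}|+r\Big)^{\theta}. \tag{7}
$$

The function $\omega$ is nondecreasing and independent of $z$. It tends to $0$ as $r\downarrow0$, because $\delta>0$ and $|\Omega|<\infty$. Choose $\rho>0$ with $\omega(\rho)\le\frac12$. As $\|u^{(k)}-u_c\|\le\|z^{(k)}-z_c\|_X$, induction with (7) gives $\|u^{(k)}-u_c\|\le2^{-k}\rho$. The claim follows from (7) with $\kappa_k:=\omega(2^{-k}\rho)$. ∎

**Remark 1.** Theorems 2 and 3 contain [4, Lemma 8], including the existence and uniqueness of the limit. The condition on the starting point is weaker than the one stated there: $u^{(0)}$ need only be close to $u_c$ in $L^2(\Omega)$, and $w^{(0)}$ is arbitrary. The set $\{|u_c|=1\}$ may have positive measure. As in [4], the constants may depend on $c$.

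**Remark 2.** The time step restriction cannot be relaxed for all domains at once. If $\tau\ge4\gamma\varepsilon^3$, the polynomial $\tau\gamma\varepsilon\mu^2-\tau\mu/\varepsilon+1$ has a root $\mu>0$. Take $u^{\rm old}=0$ and let $\Omega$ be a box with first edge $(0,\pi/\sqrt\mu)$. Then
$$
u=a\cos(\sqrt\mu\,x_1),\qquad w=-\frac{u}{\tau\mu}
$$
is a zero of $F_c$ for every $a\in[-1,1]$. These pairs also lie in the kernel of $A_{g(0)}$. Hence both uniqueness and the invertibility of the Newton operator fail.

## 5. Other available proofs

The closest proof is that of Bosch, Stoll and Benner [4], which follows the semi-implicit analysis in [8]. It has four parts.

1. The zero of $F_c$ is obtained from a constrained minimization problem. This requires strict convexity and coercivity on the admissible set, and the construction of a Lagrange multiplier [4, Lemma 1 and Theorem 3].
2. The Newton systems are solved through a second constrained minimization problem [4, Lemma 7].
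3. The inverses are bounded by three successive choices of test functions, Young's inequality, separate identities for the mean values and the Poincaré-Friedrichs inequality [4, proof of Lemma 8].
4. Newton differentiability and an abstract convergence theorem are quoted from [8, 9].

Here, inequality (3) replaces the first three parts. It serves the nonlinear and the linearized problem alike, because differences of $F_c$ and Newton operators belong to the same family $A_m$. The term $\eta w^2$ controls $w$ directly, so its mean value needs no separate treatment. The fourth part is replaced by the direct estimate (7).

A second standard route to solvability eliminates $w$ by inverting the Neumann Laplacian on functions of mean zero. Xu, Li, Wu and Bousquet [12, Theorem 2.2] use it to show convexity of the implicit finite element scheme with the quartic potential for $\gamma=1$ and $\tau\le4\varepsilon^3$. Fritz [7, Theorem 5.1] uses it for a convex splitting step. This route needs the $H^{-1}$ norm, a minimization at fixed mass and a reconstruction of $w$. To reach Theorem 3 from there, one would still have to prove the stability bound for both variables and the remainder estimate.

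## 6. Conclusions

For a fixed penalty parameter and $\tau<4\gamma\varepsilon^3$, the regularized implicit Cahn-Hilliard step is strongly monotone on $H^1\times H^1$ after a constant recombination of its equations. Unique solvability and uniform invertibility of the Newton operators follow at once. A single estimate of the set where secant and tangent slopes differ then gives local superlinear convergence. The limit $c\to0$ and the preconditioners, which are also studied in [4], are separate from this result and were not considered here.
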